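# Asymptotically optimal accumulators for bundling random vectors in binary and fixed-precision Hyper-Dimensional Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A class vector in Hyper-Dimensional Computing (HDC) can be stored with a few bits per element, yet it is trained in an accumulator whose width grows with the number $n$ of bundled vectors. This work determines how much of that width is necessary when the inputs are independent, uniformly random bipolar vectors. The accumulator may be any machine that reads the data $p$ times and has $M$ bits per element, pooled across all $d$ elements. Let $n,d\to\infty$ with $2pM/\log_2 n\to\alpha\in(0,1]$. For every bounded, piecewise continuous element-wise loss with finitely many output values, the least risk converges to the value of a control problem for one Brownian motion in two regimes. It is a scheduling problem when $p=1$, and an optimal stopping problem when $p\to\infty$ more slowly than $d$ and $\log n$. For fixed $p\ge2$, the memory is determined within a factor $p/(p-1)$. For the binary model this gives the exact asymptotic memory of computing many majorities, at every error rate, in both regimes. At $\alpha=1-\varepsilon$, the limiting error rate is $\Theta(\varepsilon/\sqrt{\log(1/\varepsilon)})$ with one pass but $e^{-(1+o(1))/(2\varepsilon)}$ with many. If $pM=o(\log n)$, no accumulator is asymptotically better than guessing.**

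***Index Terms*—hyper-dimensional computing, bundling, streaming memory, coin problem, optimal stopping**

## I. Introduction

Hyper-Dimensional Computing (HDC) [1] learns by bundling. The $n$ hyper-vectors of a class are added, and each of the $d$ elements of the sum is reduced to a short word. The binary model keeps the sign. Datta and Rabaey [2] keep a few more bits, by saturation and integer division, and show that the word length need not depend on $n$. Their data path still needs a wide accumulator to hold the sum during training, for the binary and integer models alike. Whether HDC can have fixed precision throughout therefore depends on whether this accumulator can be narrowed too.

Particular narrow accumulators have been studied. Schmuck, Benini and Rahimi [3] evaluate short counters and a one-bit update rule. Clarkson, Ubaru and Yang [4] analyze the loss caused by repeated binarization.

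Lower bounds for arbitrary update rules come from the *coin problem*, since binary bundling computes $d$ majorities of random bits. Braverman, Garg and Woodruff [5] proved that a majority needs $\Omega(\log n)$ bits in one pass when the error probability is a small enough constant, together with a direct sum theorem. Braverman et al. [6] proved that $d$ majorities in $p$ passes need $\Omega(d\log n/p)$ bits, for small enough error, $p<\log n$ and $d<n^c$ with $c$ a small constant. A single biased coin is treated in [7], and a two-player version in [8]. For squared error and Gaussian inputs, Yang, Grover and Kar [9] find the rate needed to add along a tree as the distortion vanishes. Wu, Wang and Deng [10] find the one-pass risk of mean estimation up to constant factors.

A plain counter needs only $\frac12\log_2 n+O(1)$ bits per element at any fixed error rate. Thus the design question is what *fraction* of this is necessary at a given error rate, and what machine attains it. The bounds for majority leave that open. It is answered here under the following assumption, which [2] uses to justify the normality of class vectors.

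**Input Assumption.** The items $X_1,\dots,X_n$ are independent and uniform on $\{-1,+1\}^d$. Their sum is $S$. ■

The main result is that, to leading order, an accumulator can do nothing better than the following:

- It keeps a pool of ordinary counters, of about $\frac12\log_2 n$ bits each.
- It assigns them to elements according to coarse records of what each element has counted so far.

No rounding scheme or joint code improves on this, either in one pass or in a slowly growing number of passes. The converse holds in every dimension. It is proved by embedding an arbitrary accumulator in a Brownian motion, so that memory turns into elapsed time.

## II. Analysis

The input assumption holds throughout. Logarithms are to base 2 unless written $\ln$, and $\Phi$ is the standard normal distribution function.

**Accumulator.** A machine with at most $2^{Md}$ states reads $X_1,\dots,X_n$ in order, $p$ times. Each update is an arbitrary function of the state, the item, its position, the pass number and an independent random seed $\omega$. The output $F$ is a function of the last state and $\omega$. Let $T_t$ be the list of the $p$ states reached just after item $t$. The *load* is
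$$\Lambda=\frac1{nd}\sum_{t=1}^n \mathrm H(T_t\mid\omega)\le pM,$$
where $\mathrm H$ is entropy in bits. ■

For one pass, $M$ is the peak number of bits per element and $\Lambda$ measures the average number in use. The clock and the seed are free.

**Loss.** Each element of $F$ lies in a fixed finite set. A loss is a fixed bounded function $\lambda(s,f)$ with finitely many discontinuities in $s$. The *risk* of an accumulator is $\frac1d\sum_i \mathbb E\,\lambda(S_i/\sqrt n,F_i)$. ■

The binary model has $f=\pm1$ and $\lambda(s,f)=\mathbf 1_{fs<0}$, so its risk is the fraction of wrong majority bits. For a fixed-precision model, let $q$ be the transfer function of [2], with saturation level and divisor set to fixed multiples of the standard deviation $\sqrt n$. Then $\mathbf 1_{f\ne q(s)}$ and $(f-q(s))^2$ are both losses.

The limiting problems concern a standard Brownian motion $W$ relative to any filtration, so extra randomness is allowed. Here $W_1$ stands for one element of $S/\sqrt n$. A variable is *known at* a stopping time if it is measurable with respect to the filtration at that time.

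**Stopping Problem.** Choose a stopping time $\tau\le1$ with $\mathbb E\tau\le\alpha$, and an answer $f$ known at $\tau$. The infimum of $\mathbb E\lambda(W_1,f)$ is $D_\infty(\alpha)$. ■

**Scheduling Problem.** A *listening rule* has some number $J$ of rounds, with decisions $a_1,\dots,a_J\in\{0,1\}$. Listening in a round advances $W$ by time $1/J$. Formally, with $\tau_j=(a_1+\dots+a_j)/J$, each $a_j$ is known at $\tau_{j-1}$ and the answer $f$ is known at $\tau_J$. The infimum of $\mathbb E\lambda(W_1,f)$, over all $J$ and all rules with $\Pr[a_j=1]\le\alpha$ for every $j$, is $D_1(\alpha)$. ■

In both problems, the unobserved part of $W$ stands for items that were never counted. Clearly $D_\infty\le D_1$. Both functions are non-increasing. They are also convex, because rounds can be subdivided and two strategies mixed by a coin. Hence they are continuous for $\alpha>0$.

Theorems 1 and 2 give the following law. If $n,d\to\infty$ and $2pM/\log n\to\alpha\in(0,1]$, then
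$$
\text{least risk}\ \longrightarrow\
\begin{cases}
D_1(\alpha) & \text{if } p=1,\\
D_\infty(\alpha) & \text{if } p\to\infty \text{ and } p=o(\min\{d,\log n\}).
\end{cases}
$$
If only the load is limited, to $(\alpha/2+o(1))\log n$, the least risk tends to $D_\infty(\alpha)$ for any number of passes, and one pass suffices. The same architecture attains all of these limits.

**Shared-Counter Accumulator.** Divide the stream into $J$ rounds and give each element a record of constant size.

1) Before a round, each element uses its record and a random table look-up to decide whether it wants a counter.
2) Each counter adds up one element for the length of the round.
3) The total is rounded to a constant number of bits and appended to the record, and the counter is cleared.
4) At the end, each output is looked up from its record. ■

Its ingredients are familiar. Ending a vote early goes back to sequential analysis [11], and is optimized for ensemble classifiers in [12]. Workspace is reused across coordinates, on a fixed schedule, in [10]. The contribution here is that no machine does better.

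The converse has two steps. Lemma 1 bounds the variance of $S$ that an accumulator can explain. It uses information sums of the kind introduced in [5], [6]. A one-pass Gaussian bound of this form, with twice the leading constant, is proved differently in [10]. A variance bound does not settle the problem: applied directly to an error-free majority vector, it gives only $\alpha\ge2/\pi$, whereas $\alpha=1$ is necessary. Lemma 2 therefore applies it to short blocks of the stream and reveals the states at the block ends in order of computation. Each state informs on one block only. The running estimate of an element then behaves like a Brownian motion, whose elapsed time is bounded by Lemma 1.

Corollary 1 evaluates both limits for the binary model at the ends of the range. Table I compares them with two simple ways of saving memory.

| Accumulator | Advantage over guessing, $\alpha\to0$ | Error rate, $\alpha=1-\varepsilon\to1$ |
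|---|---|---|
| Count a fraction $\alpha$ of the elements | $\alpha/2$ | $\varepsilon/2$ |
| Count a fraction $\alpha$ of the items for each element | $\sim\sqrt\alpha/\pi$ | $\sim\sqrt\varepsilon/\pi$ |
| Optimal, one pass | $\sim\sqrt{\alpha/(2\pi)}$ | $\Theta\big(\varepsilon/\sqrt{\log(1/\varepsilon)}\big)$ |
| Optimal, many passes | $\sim\sqrt{\alpha/(2\pi)}$ | $e^{-(1+o(1))/(2\varepsilon)}$ |

TABLE I. **Binary bundling.** The limit $n,d\to\infty$ is taken first.

The last row is attained by a form of saturation. An element is frozen once its count exceeds, in magnitude, $z$ standard deviations of its uncounted remainder. This has error rate $\Phi(-z)$ at $\alpha=z^2/(1+z^2)$. For example, 5% error costs $\alpha\approx0.73$, compared with $0.90$ for discarding elements.

The last two rows show that the product $pM$ does not determine the error. A one-pass machine must leave some elements uncounted at the start of the stream, before it knows which of them can afford it.

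## III. Conclusions

For random bipolar inputs, fixed-precision storage does not extend to fixed-precision training in a bounded number of passes. Any constant advantage on the majority bits requires $pM=\Omega(\log n)$, in every dimension. For one pass, for slowly growing numbers of passes, and for average memory, the leading constant is given by a scalar control problem and is attained by sharing ordinary counters.

The results are leading-order in $\log n$. The constant-size records have not been optimized, so no gate savings are claimed at a particular $n$. Two questions remain: the exact limit for fixed $p\ge2$, and inputs with repetitions, such as the $n$-grams of natural text.

## Appendix

For random vectors, write $\langle U,V\rangle=\mathbb E[U\cdot V]$ and $\|U\|^2=\langle U,U\rangle$.

**Lemma 1 (Explained variance).** For any accumulator, define $m$ by $md=\|\mathbb E[S\mid T_n,\omega]\|^2$. Then $m\log(m/512)\le2n\Lambda$.

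*Proof.* Assume $m>512$, since otherwise there is nothing to prove. Put $N=md$.

*Information.* For $j\le t$, let $\mathcal F_{j,t}$ be generated by $\omega$, $T_t$ and the items outside $[j,t]$. Let $A_{j,t}=\|\mathbb E[X_j\mid\mathcal F_{j,t}]\|^2$. By independence and the chain rule,
$$\mathrm H(T_t\mid\omega)\ge \mathrm I(X_{\le t};T_t\mid X_{>t},\omega)=\sum_{j\le t}\mathrm I(X_j;\mathcal F_{j,t}).$$
A distribution on $\{\pm1\}^d$ with mean $b$ has divergence at least $|b|^2/2$ nats from uniform, by subadditivity of entropy and Pinsker's inequality. Hence
$$\Gamma:=\sum_{j\le t\le n}A_{j,t}\le(2\ln2)\,nd\Lambda. \tag{1}$$

*Test vectors.* Let $\mathcal G_t$ be generated by $\omega,T_n,X_{\le t}$, and set $G_t=\mathbb E[X_{t+1}+\dots+X_n\mid\mathcal G_t]$. Replaying the machine outside $[j,t]$, pass by pass, shows that $\mathcal F_{j,t}$ determines $T_n$. So $\mathcal G_{j-1}\subseteq\mathcal F_{j,t}$. Likewise $\mathcal G_t$ determines $T_t$.

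For fixed $\omega$, the streams with given $(T_t,T_n)$ form the product of a set of prefixes $X_{\le t}$ and a set of suffixes $X_{>t}$. Therefore $G_t$ is a function of $(\omega,T_t,T_n)$, and $U_{j,t}=G_{j-1}-G_t$ is $\mathcal F_{j,t}$-measurable.

Define
$$g_i=G_{i-1}-G_i,\qquad b_i=\mathbb E[X_i\mid\mathcal G_{i-1}]=\mathbb E[g_i\mid\mathcal G_{i-1}],$$
$$v_i=\|g_i\|^2,\qquad \beta_i=\|b_i\|^2,\qquad c_i=\langle X_i,G_{i-1}\rangle,\qquad V=\sum_iv_i .$$
For $t\ge j$ we have $\langle X_j,G_t\rangle=\langle X_j,X_{t+1}+\dots+X_n\rangle=0$. So $\langle X_j,U_{j,t}\rangle=c_j$, and taking $t=j$ gives $c_j^2\le dv_j$. Also $\langle G_{i-1},g_i\rangle=\langle G_{i-1},b_i\rangle=c_i$, so that $\|G_{i-1}\|^2-\|G_i\|^2=2c_i-v_i$. Summing,
$$2\sum_ic_i=N+V. \tag{2}$$

For a window $[j,t]$ of length $k$, and any $0\le\mu\le1$,
$$A_{j,t}\ge\beta_j,\qquad A_{j,t}\ge\frac{2\mu c_j}{k}-\frac{\mu^2}{k^2}\|U_{j,t}\|^2. \tag{3}$$
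The $g_i-b_i$ are martingale differences with squared norm at most $v_i$. Thus, for any $\eta>0$,
$$\|U_{j,t}\|^2\le(1+\eta)\sum_{i=j}^tv_i+(1+1/\eta)\,k\sum_{i=j}^t\beta_i. \tag{4}$$

*Summation.* Let $r_j=n-j+1$, $K=\lfloor m/9\rfloor$ and $K_j=\min\{K,\lfloor r_j/9\rfloor\}$. Write $h_k=1+\frac12+\dots+\frac1k$, with $h_0=0$, and put $h=h_K\ge\ln(m/9)>4$.

For $k\le K_j$, use the second bound in (3), and use (4) with $\eta=\sqrt{k/r_j}$. For the other windows starting at $j$, of which there are at least $8r_j/9$, use the first bound.

If a window of the first kind contains $i$, then $r_i\le r_j\le9r_i/8$ and $k\le r_i/8$. At most $k$ windows of length $k$ contain $i$. In the resulting bound on $\sum\|U_{j,t}\|^2/k^2$, the coefficients of $v_i$ and $\beta_i$ are therefore at most
$$\sum_{k\le\min\{K,r_i/8\}}\frac{1+\sqrt{k/r_i}}k\le h+1
\qquad\text{and}\qquad
\sum_{k\le r_i/8}\Big(1+\sqrt{\frac{9r_i}{8k}}\Big)\le\frac{7r_i}8 ,$$
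respectively. Since $7/8<8/9$, the net contribution of each $\beta_i$ is non-negative. So
$$\Gamma\ge2\mu\sum_jc_jh_{K_j}-\mu^2(h+1)V.$$

Next, $h-h_{K_j}$ is the sum of $1/k$ over $r_j/9<k\le K$. This gives
$$\sum_j(h-h_{K_j})^2\le\sum_{k,l\le K}\frac{9\min\{k,l\}}{kl}\le18K\le2m.$$
By Cauchy–Schwarz, $\sum_jc_j(h-h_{K_j})\le\sqrt{2NV}\le N+V/2$. Together with (2),
$$2\sum_jc_jh_{K_j}\ge(h-2)N+(h-1)V.$$
The choice $\mu=(h-1)/(h+1)$ cancels $V$ and leaves
$$\Gamma\ge\frac{(h-1)(h-2)}{h+1}N\ge(h-4)N\ge N\ln\frac m{512},$$
because $9e^4<512$. Comparison with (1) proves the lemma. ■

Now let $L$ divide $n$, and cut the stream into $L$ equal blocks. Put $\Lambda_\ell=\frac L{nd}\sum_{t\in\text{block }\ell}\mathrm H(T_t\mid\omega)$. These numbers average to $\Lambda$, and each is at most $pM$.

**Lemma 2 (Embedding).** Take any accumulator, and choose an element $i$ uniformly at random. There are a Brownian motion $W$, stopping times $0=\sigma_0\le\dots\le\sigma_{pL}\le\sigma'$, and an answer $f$ known at $\sigma_{pL}$, with the following properties.

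(i) $(W_{\sigma'},f)$ has the law of $(S_i/\sqrt n,F_i)$, and $\mathbb E(\sigma'-1)^2\le8/L$.

(ii) For each $\ell$, with $o(1)$ terms that depend only on $n,L$ and vanish as $n\to\infty$,
$$L\sum_{\substack{1\le r\le pL\\ r\equiv\ell \bmod L}}\mathbb E(\sigma_r-\sigma_{r-1})\le\frac{(2+o(1))\Lambda_\ell}{\log n}+o(1).$$

(iii) If $p=1$, there are $\pi_\ell\in[0,1]$, known at $\sigma_{\ell-1}$, such that $\sigma_\ell-(\pi_1+\dots+\pi_\ell)/L$ is a martingale in $\ell$ with variance at most $10/L$.

*Proof.* Let $\Sigma_\ell$ be the contribution of block $\ell$ to $\Sigma=S_i/\sqrt n$. Then $\mathbb E\Sigma_\ell^2=1/L$ and $\mathbb E\Sigma_\ell^4\le3/L^2$.

Start with $(\omega,i)$ known. Reveal the $pL$ states at the ends of blocks, in order of computation, and then reveal $\Sigma_1,\dots,\Sigma_L$. Each revealed variable is a function of what is already known and of a single block, which we say *owns* that step. By induction the blocks remain conditionally independent, and a step changes the conditional law of its owner only.

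The conditional mean of $\Sigma$ is a martingale from $0$ to $\Sigma$. Embed it in $W$ by Skorokhod's method [13], as follows. Given the earlier outcomes, the next increment has a centered law with finite support. Run $W$ to a stopping time at which its increment has this law, without leaving the convex hull of the support. The expected duration is the variance of the law. Then use a fresh coin to draw the revealed variable from its conditional law given that increment.

The outcomes have their original joint law. Let $\sigma_r$ be the end of step $r$, let $\sigma'$ be the end of the last step, and let $f=F_i$.

(i) Let $Y_\ell$ be the integral of $dW$ over the steps owned by block $\ell$, and let $\theta_\ell$ be their total duration. Then $Y_\ell$ is a bounded continuous martingale with final value $\Sigma_\ell$ and total quadratic variation $\theta_\ell$. Itô's formula gives $\Sigma_\ell^2-\theta_\ell=2\int Y_\ell\,dY_\ell$ and
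$$\mathbb E(\Sigma_\ell^2-\theta_\ell)^2=4\,\mathbb E\!\int Y_\ell^2\,d[Y_\ell]=\tfrac23\mathbb E\Sigma_\ell^4\le2/L^2. \tag{5}$$
Different blocks own disjoint time intervals, so these stochastic integrals are orthogonal. Hence $\sigma'=\sum\theta_\ell$ is within $\sqrt{2/L}$ of $\sum\Sigma_\ell^2$ in root mean square. The latter has mean 1 and variance at most $2/L$. This proves (i).

(ii) Let $y_\ell$ be the conditional mean of $\Sigma_\ell$ after $pL$ steps. The left side of (ii) equals $L\,\mathbb Ey_\ell^2$.

Move all items outside block $\ell$ into the seed. The machine becomes an accumulator for that block, with load at most $\Lambda_\ell$. Its end states and its seed determine all $pL$ revealed states. So its parameter $m_\ell$ in Lemma 1 satisfies $m_\ell\ge n\,\mathbb Ey_\ell^2$. Either $m_\ell\le n/(L\log n)$, or for large $n$ that lemma gives
$$m_\ell\le\frac{2(n/L)\Lambda_\ell}{\log\big(n/(512L\log n)\big)}.$$
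This proves (ii).

(iii) For $p=1$, the increment at step $\ell$ is $y_\ell$. Let $\pi_\ell$ be $L$ times its conditional variance given the earlier steps. Block $\ell$ is independent of those steps, so $\pi_\ell\le L\,\mathbb E\Sigma_\ell^2=1$. The conditional mean duration of the step is $\pi_\ell/L$. By (5), the duration has second moment at most
$$\mathbb E\theta_\ell^2\le(\sqrt2+\sqrt3)^2/L^2<10/L^2.$$
Summing over $\ell$ proves (iii). ■

In both theorems the loss may be assumed Lipschitz. Indeed, for a standard normal $Z$, there are bounded Lipschitz losses $\lambda'$ that make $\mathbb E\max_f|\lambda(Z,f)-\lambda'(Z,f)|$ arbitrarily small. Replacing $\lambda$ by $\lambda'$ changes $D_1$ and $D_\infty$ by at most this amount. By the central limit theorem it changes the risk of every accumulator by at most the same amount plus $o(1)$.

**Theorem 1 (Converse).** Fix a loss and $\alpha\in(0,1]$. Consider any sequence of accumulators with $n\to\infty$, where $d$ and $p$ may depend on $n$ arbitrarily.

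(a) If $\limsup2\Lambda/\log n\le\alpha$, the risk is at least $D_\infty(\alpha)-o(1)$. In particular, this holds if $\limsup 2pM/\log n\le\alpha$.

(b) If $p=1$ and $\limsup2M/\log n\le\alpha$, the risk is at least $D_1(\alpha)-o(1)$.

*Proof.* Fix $L$. Moving the last $n\bmod L$ items into the seed changes the normalized sum by $o(1)$ in mean square and preserves the hypotheses. So assume $L$ divides $n$, and apply Lemma 2. Write $o_L(1)$ for terms that vanish as $L\to\infty$, uniformly in $n,d,p$.

Both parts use a horizon $1+\delta$ with $\delta=o_L(1)$, and the rescaled Brownian motion $\widetilde W_s=W_{(1+\delta)s}/\sqrt{1+\delta}$. By (i),
$$\mathbb E(W_{\sigma'}-W_{1+\delta})^2=\mathbb E|\sigma'-1-\delta|=o_L(1).$$
Hence the accumulator's risk is $\mathbb E\lambda(\widetilde W_1,f)+o_L(1)$.

(a) Take $\delta=L^{-1/4}$ and stop $W$ at $\min\{\sigma_{pL},1+\delta\}$. After rescaling, this time is at most 1, and by (ii) its mean is at most $\alpha+o(1)$. The answer $f$ is available unless $\sigma'>1+\delta$, which has probability at most $8/\sqrt L$. Answer arbitrarily when it is unavailable. The accumulator's risk is thus at least $D_\infty(\alpha+o(1))-o_L(1)$. Let $n\to\infty$, use continuity, and then let $L\to\infty$.

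(b) We build a listening rule with $J=J_0+L$ rounds, where $J_0=\lceil L^{3/4}\rceil$. Listening advances $W$ by $1/L$, so the horizon is $1+\delta=J/L$.

In each of the first $J_0$ rounds, listen independently with probability $\alpha$. With probability $1-o_L(1)$, this advances $W$ by a head start of at least $\alpha L^{-1/4}/2$.

Use fresh coins to draw $e_\ell\in\{0,1\}$ with conditional mean $\pi_\ell$. In round $J_0+\ell$, listen if $W$ has already been observed up to $\sigma_{\ell-1}$ and $e_\ell=1$. This is a valid decision, because $\pi_\ell$ is known at $\sigma_{\ell-1}$. By (ii) and (iii), its probability is at most $\mathbb E\pi_\ell\le\alpha+o(1)$.

The martingale $\sum_{k\le\ell}(e_k-\pi_k)/L$ has variance at most $1/(4L)$. Apply the maximal inequality to it and to the martingale in (iii). With probability $1-O(\alpha^{-2}L^{-1/2})$,
$$\sigma_\ell\le\frac{e_1+\dots+e_\ell}L+\frac{\alpha L^{-1/4}}2\qquad\text{for all }\ell\le L.$$
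When this holds and the head start is attained, induction shows that the rule has passed $\sigma_\ell$ by the end of round $J_0+\ell$. It can then answer $f$. The accumulator's risk is therefore at least $D_1(\alpha+o(1))-o_L(1)$. Take limits as in (a). ■

**Theorem 2 (Shared counters).** Fix a loss and $\alpha\in(0,1]$, and let $n\to\infty$. There are accumulators with the following risks.

(a) If $p=1$, $d\to\infty$ and $2M/\log n\to\alpha$, the risk tends to $D_1(\alpha)$.

(b) Suppose $p=o(\min\{d,\log n\})$ and $2pM/\log n\to\alpha$. If $p\to\infty$, the risk tends to $D_\infty(\alpha)$. If $p\ge2$ is fixed, it is at most $D_\infty((1-1/p)\alpha)+o(1)$.

(c) For $p=1$, any $d$ and unrestricted $M$, the risk tends to $D_\infty(\alpha)$ while $\limsup2\Lambda/\log n\le\alpha$.

*Proof.* By Theorem 1 and continuity, it suffices to implement, with arbitrarily small excess risk, any fixed strategy whose budget $\alpha'$ is strictly below the stated one. A stopping time can be rounded up to a multiple of $1/J$, which adds at most $1/J$ to its mean. It then becomes a listening rule that listens in an initial run of rounds. So fix a listening rule with $J$ rounds.

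*A finite table.* Each round of listening produces a normalized increment $Z\sim\mathcal N(0,1)$. For a large integer $R$, define its *digit* by reducing $Z$ modulo $2R$ into $[-R,R)$ and rounding down to a multiple of $1/R$. The digit tends to $Z$ in mean square as $R\to\infty$.

List the decisions, the digits heard and the answer in their order of occurrence. Each digit is independent of all earlier entries. The law of the list is therefore reproduced by drawing each decision, and the answer, from its conditional law given the earlier entries. These laws form a finite table. Moreover, up to a mean-square error that vanishes as $R\to\infty$,
$$W_1=J^{-1/2}\sum(\text{digits heard})+\sqrt{1-\tau_J}\,Z', \tag{6}$$
where $Z'$ is standard normal and independent of the list.

*One element.* Divide the stream into $J$ rounds of $\lfloor n/J\rfloor$ items, ignoring the remainder. A counter modulo $\lceil2R\sqrt{n/J}\rceil$ produces the digit of a round. It has at most $\frac12\log n+C$ bits, and the list occupies a record of $C$ bits, where $C$ depends only on the table.

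By the central limit theorem, the law of the list converges to the one above. Given the list, the items of the unheard rounds are still independent and uniform. So $S_i/\sqrt n$ also satisfies (6) in the limit. For large $R$ and $n$, the element's risk is arbitrarily close to the rule's.

*Sharing.* Run the elements with independent coins and provide $w$ counters. The records determine which element each counter serves. The total memory is at most
$$w\big(\tfrac12\log n+C\big)+Cd. \tag{7}$$
If the counters prove insufficient, output anything. Let $\gamma>0$ be small.

(a) Take $w=\lceil(\alpha'+\gamma)d\rceil$, with $\alpha'+\gamma<\alpha$. By Chebyshev's inequality, demand is at most $w$ in all $J$ rounds with probability $1-o(1)$. For large $n$, (7) is at most $Md$.

(b) The $p$ passes contain $pJ$ rounds. In each, give the counters to the first $w$ unfinished elements, where $w=\lceil(\alpha'+\gamma)d/(p-1)\rceil$. Each element follows its stopping rule from the round in which it is first served. It is served in at most $J$ consecutive rounds, so it never hears an item twice. Its starting round depends only on earlier elements, so the lists are independent and identically distributed.

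With probability $1-o(1)$, the total demand is at most $(\alpha'+\gamma)dJ$ counter-rounds. All counters are busy while any element is waiting. Waiting thus ends within $(p-1)J$ rounds, and all elements finish within $pJ$ rounds.

Choose $\alpha'+\gamma<(1-1/p)\alpha$ for fixed $p$, or $\alpha'+\gamma<\alpha$ when $p\to\infty$. The assumptions on $p$ give $d+\log n=o(Md)$, so (7) is eventually at most $Md$.

(c) Run the stopping rule with $w=d$ and keep idle counters at zero. The entropy of the state is at most $Cd$ plus $(\frac12\log n+C)$ times the expected number of active counters. Averaging over time gives $\Lambda\le(\alpha'/2+o(1))\log n$. ■

**Corollary 1 (Binary model).** For $\lambda(s,f)=\mathbf 1_{fs<0}$ with $f=\pm1$, the following hold.

(a) For $0<\varepsilon<1$,
$$\varepsilon^2\,\Phi\big(-1/\sqrt\varepsilon\big)\le D_\infty(1-\varepsilon)\le\Phi\big(-\sqrt{(1-\varepsilon)/\varepsilon}\big).$$

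(b) As $\varepsilon\to0$, $D_1(1-\varepsilon)=\Theta\big(\varepsilon/\sqrt{\log(1/\varepsilon)}\big)$.

(c) As $\alpha\to0$, both $\frac12-D_1(\alpha)$ and $\frac12-D_\infty(\alpha)$ are $(1+o(1))\sqrt{\alpha/(2\pi)}$. Consequently, accumulators with $pM=o(\log n)$ have error rate at least $\frac12-o(1)$.

*Proof.* The best answer at a stopping time $\tau$ is the sign of $W_\tau$. Its conditional error is $\Phi(-|W_\tau|/\sqrt{1-\tau})$, read as $0$ if $\tau=1$. Also $\mathbb EW_\tau^2=\mathbb E\tau$.

(a) Stop when $|W_t|=z\sqrt{1-t}$. The error is $\Phi(-z)$, and $\mathbb E\tau=z^2(1-\mathbb E\tau)$. Taking $z^2=(1-\varepsilon)/\varepsilon$ gives the upper bound.

Conversely, let $\mathbb E\tau\le1-\varepsilon$ and $u=1-\tau$. Then $\mathbb Eu\ge\varepsilon$, while $\mathbb E[u\,\mathbf 1_{u\le\varepsilon W_\tau^2}]\le\varepsilon(1-\varepsilon)$. Since $u\le1$, the event $u>\varepsilon W_\tau^2$ has probability at least $\varepsilon^2$. On it, the conditional error is at least $\Phi(-1/\sqrt\varepsilon)$.

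(b) For the lower bound, put $s_0=1/(2\ln(8/\varepsilon))$. Given a rule, subdivide its rounds so that some $s=j/J$ lies in $[s_0/2,s_0]$. The time skipped so far, $u=s-\tau_j$, satisfies $0\le u\le s$ and $\mathbb Eu\ge\varepsilon s$.

The answer is known at the stopping time $\tau_j+1-s=1-u$. Given the past at $\tau_j$, we have $W_{1-u}\sim\mathcal N(W_{\tau_j},1-s)$. If $|W_{\tau_j}|\le1$, the conditional error is therefore at least
$$\Phi(-1)\Pr\big[|W_{1-u}|\le\sqrt u\ \big|\ \text{past}\big]\ge c\sqrt u\ge cu/\sqrt s,$$
for an absolute constant $c>0$. Finally, $\Pr[\max_{t\le s}|W_t|>1]\le2e^{-1/(2s)}\le\varepsilon/4$. The error is thus at least $\frac34c\,\varepsilon\sqrt s$.

For the upper bound, define $z$ by $2\Phi(-z)=\sqrt\varepsilon$, so that $z^2\sim\ln(1/\varepsilon)$. Use $J=2^k$ rounds, with $z^2\le 2^k<2z^2$, and identify them with subintervals of $[0,1]$. Choose one of the following plans at random.

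- With probability $\varepsilon$, skip only $[0,2^{-k}]$.
- For each $s\in\{2^{-k},\dots,\frac14,\frac12\}$, with probability $\sqrt\varepsilon$, skip $[s,2s]$ if $|W_s|\ge z\sqrt s$, and skip nothing else.
- With the remaining probability, which is positive for small $\varepsilon$, skip nothing.

Every round is skipped with probability exactly $\varepsilon$. If the total heard is $Y\sim\mathcal N(y,v)$ and the time skipped is $s$, the error is at most
$$\mathbb Ee^{-Y^2/(2s)}=\sqrt{\frac s{s+v}}\;e^{-y^2/(2(s+v))}.$$
Apply this with $y=0$, $v=1-s$ for the first plan, and with $y=W_s$, $v=1-2s$ for the second. The total error is at most
$$\varepsilon\Big(2^{-k/2}+\sum_s\sqrt{2s}\,e^{-z^2s/2}\Big)=O(\varepsilon/z).$$

(c) If $\mathbb E\tau\le\alpha$, then $\mathbb E|W_\tau|\le\sqrt\alpha$ and $\Pr[\tau>\alpha^{1/4}]\le\alpha^{3/4}$. Since $\frac12-\Phi(-x)\le x/\sqrt{2\pi}$ for $x\ge0$,
$$\tfrac12-D_1(\alpha)\le\tfrac12-D_\infty(\alpha)\le\alpha^{3/4}+\sqrt{\frac{\alpha}{2\pi(1-\alpha^{1/4})}}.$$

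For the reverse bound, take a small $z$. Stop when $|W_t|=z$ or at time $z$, whichever comes first. Then $\mathbb E\tau\le z^2$, so the level is reached with probability at least $1-z$. The advantage is at least $(1-z)(\Phi(z)-\frac12)$.

Round $\tau$ up to a multiple of $1/J$, and begin listening after a delay uniform on $\{0,\dots,J-\lceil zJ\rceil\}$. Each round is heard with probability at most $z^2/(1-z)+O(1/J)$. Letting $J\to\infty$ and choosing $z^2/(1-z)=\alpha$ gives the matching estimate. The last claim follows from Theorem 1(a) by letting $\alpha\to0$. ■

## References

[1] P. Kanerva, "Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors," *Cognitive Computation*, vol. 1, no. 2, pp. 139–159, 2009.

[2] S. Datta and J. M. Rabaey, "A probability-inspired normalization for fixed-precision Hyper-Dimensional Computing," in *IEEE International Conference on Artificial Intelligence Circuits and Systems (AICAS)*, 2022.

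[3] M. Schmuck, L. Benini, and A. Rahimi, "Hardware optimizations of dense binary hyperdimensional computing: Rematerialization of hypervectors, binarized bundling, and combinational associative memory," *arXiv:1807.08583*, 2018.

[4] K. L. Clarkson, S. Ubaru, and E. Yang, "Capacity analysis of vector symbolic architectures," *arXiv:2301.10352*, 2023.

[5] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2020.

[6] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," *arXiv:2403.20283*, 2024.

[7] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," *Electronic Colloquium on Computational Complexity*, TR21-083, 2021.

[8] A. Diddapur and P. Sawettamalya, "The communication complexity of the coin problem," *arXiv:2610.16830*, 2026.

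[9] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling," *arXiv:1601.06224*, 2016.

[10] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," *arXiv:2610.39540*, 2026.

[11] A. Wald, *Sequential Analysis*. Wiley, 1947.

[12] J. Kalman and A. Moscovich, "Optimized sequential testing for binary ensemble classifiers," *arXiv:2606.15237*, 2026.

[13] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019, ch. 8.
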